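# Existence of Least Favorable Laws for Quickest Change Detection in Statistically Periodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty classes for which robust quickest change detection is solved exactly by a least favorable law are characterized. The observations are independent with periodic distributions, and the change point is geometric. The post-change law belongs to a convex, weakly compact class that may couple the slots of a period. Suppose that, for every pre-change law, one member of the class is least favorable at all sufficiently small false alarm probabilities. It is proved that the class must then be a product, over the slots, of cores of two-alternating capacities. Consequently, stochastic boundedness, the known sufficient condition, is also necessary at the level of classes. For i.i.d. data, the same classes are obtained for the CUSUM algorithm. On finite alphabets, under a mild condition on the prior, they are also obtained when the Shiryaev rule is only required to be minimax. For a single pre-change law, stochastic boundedness is shown not to be necessary, and a weaker sufficient condition is given.

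## 1. Introduction

In quickest change detection, the distribution of a sequence of observations changes at an unknown time. An alarm must be raised with small delay, under a constraint on false alarms [12, 13]. Traffic counts, electrocardiograms, and neural spike trains often have statistics that repeat with a known period. Such data are modeled in [1] by independent and periodically identically distributed (i.p.i.d.) processes. It is proved there that, when both laws are known, the Shiryaev statistic with periodic thresholds is exactly optimal.

The post-change law is rarely known. The standard exact remedy is to find a least favorable law in an uncertainty class and design the rule for that law. This was done for i.i.d. data by Unnikrishnan, Veeravalli, and Meyn [14], for i.p.i.d. data by Oleyaeimotlagh, Banerjee, Taha, and John [10], and for nonstationary data in [4]. These results assume stochastic boundedness. In [10], the uncertainty is also assumed to be separate in each slot. Molloy and Ford [8] weakened stochastic boundedness to an inequality between means, and obtained first-order asymptotic optimality. Classes defined by a mean constraint [6] or a Wasserstein distance [15] have also been studied.

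Is stochastic boundedness needed for an exact solution? There is a good reason to doubt it. When false alarms are rare, the rule adds many log-likelihood ratios, so one expects only their mean to matter. In hypothesis testing, Huber and Strassen [5] showed that two-alternating capacities give least favorable pairs and are in a certain sense necessary. Their necessity result concerns one observation and all test levels, and it does not apply in this regime.

In this paper, we answer the question in three parts:

1. *A given pre-change law*: In Section 3, we show that stochastic boundedness can be weakened for small false alarm probabilities. We also give a necessary condition: the least favorable law must be a corner of the class.
2. *Characterization of the classes*: In Section 4, we prove our main result. A class has a least favorable law for every pre-change law if and only if it is a product of capacity classes. Necessity holds for each fixed geometric prior and uses only arbitrarily small false alarm probabilities. Thus both structural assumptions of [10] are forced.
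3. *Further converses for i.i.d. data*: In Section 5, we show that the conclusion persists when the rule is only required to be minimax. We also prove it for the CUSUM algorithm under Lorden's criterion.

To our knowledge, these converses are new even for i.i.d. data. Section 6 applies them to divergence balls, mean constraints, Wasserstein balls, and uncertainty shared between slots.

The proofs examine the gradient of the delay with respect to the post-change law. This gradient jumps when the threshold crosses a value attained by the statistic. The jumps persist at arbitrarily high thresholds, and they span every direction.

## 2. Robust Quickest Change Detection

### 2.1. Model and Problem Formulation

All densities are taken with respect to a probability measure $m$ and are strictly positive. They are therefore mutually equivalent, as in [10]. An i.p.i.d. law with period $T$ is a tuple of $T$ densities. Quantities indexed by slots are extended periodically.

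Given the change point $\nu$, the observations $X_n$ are independent, with density $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$. We assume that
$$\mathsf P(\nu=n)=\rho(1-\rho)^{n-1},\qquad 0<\rho<1,$$
and put $d=|\log(1-\rho)|$. The law $F=(f_1,\dots,f_T)$ is known. The law $G=(g_1,\dots,g_T)$ belongs to a class $\mathcal G$ that is **convex and weakly compact** in $L^1(m)^T$. The class need not be a product over the slots.

Stopping rules may be randomized. With $\mathsf E_\infty$ denoting expectation when there is no change, let
$$D(\tau,G)=\mathsf E^G(\tau-\nu)^+,\qquad \mathrm{PFA}(\tau)=\mathsf P(\tau<\nu)=\mathsf E_\infty(1-\rho)^\tau .$$
Let $\mathbf C_\alpha=\{\tau:\mathrm{PFA}(\tau)\le\alpha\}$. The robust problem is
$$\inf_{\tau\in\mathbf C_\alpha}\ \sup_{G\in\mathcal G}D(\tau,G).\tag{1}$$

**Definition 2.1.** A law $\bar G\in\mathcal G$ is *least favorable at level $\alpha$* if some $\tau\in\mathbf C_\alpha$ satisfies
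$$D(\tau,G)\le D(\tau,\bar G)\le D(\tau',\bar G)\qquad\text{for all }G\in\mathcal G,\ \tau'\in\mathbf C_\alpha .$$
It is *eventually least favorable* if this holds for all sufficiently small $\alpha$.

This saddle point property implies that $\tau$ solves (1). It is the property established in [10].

**Definition 2.2.** The class $\mathcal G$ is *stochastically bounded* by $\bar G\in\mathcal G$ if, for all $G\in\mathcal G$ and all $i$, the ratio $L_i=\bar g_i/f_i$ is stochastically at least as large under $g_i$ as under $\bar g_i$.

A set $\mathcal P$ of densities is a *capacity class* if $v(A)=\sup_{g\in\mathcal P}\int_Ag$ satisfies
$$v(A\cup B)+v(A\cap B)\le v(A)+v(B),\tag{2}$$
and $\mathcal P$ contains every probability measure $R$ with $R(A)\le v(A)$ for all $A$.

### 2.2. Optimal Rules for a Known Post-Change Law

Let $I(G)=T^{-1}\sum_i\mathrm{KL}(g_i\|f_i)$. It is proved in [1] that, if $0<I(G)<\infty$, then
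$$\inf_{\tau\in\mathbf C_\alpha}D(\tau,G)\sim\frac{|\log\alpha|}{I(G)+d},\qquad\alpha\to0.\tag{3}$$
This covers randomized rules, since an independent uniform variable can be adjoined to each observation.

For a design law $\bar G$, put $y_i=\log L_i+d$. The posterior odds of a change are
$$S_0=0,\qquad S_n=(S_{n-1}+\rho)\,e^{y_n(X_n)}.$$
The optimality of periodic thresholds is due to [1]. We also need uniqueness, so we give a proof.

**Lemma 2.3.** *There are thresholds $A_i(c)\in[c,c/\rho]$, continuous and strictly increasing in $c>0$, such that the rules*
$$\tau_c^-=\inf\{n:S_n\ge A_n(c)\},\qquad \tau_c^+=\inf\{n:S_n>A_n(c)\}$$
*have the following properties.*

1. *For every $\alpha\in(0,1-\rho)$, a coin toss between $\tau_c^-$ and $\tau_c^+$, for a suitable $c$, is optimal for $\bar G$ in $\mathbf C_\alpha$. Moreover, $c\to\infty$ if and only if $\alpha\to0$.*
2. *At the level $\alpha=\mathrm{PFA}(\tau_c^\pm)$, the rule $\tau_c^\pm$ is the only optimal rule, up to null sets.*
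3. *The thresholds do not depend on $i$ if $T=1$, or if $L_i\ge1-\rho$ for every $i$.*

*Proof.* A change of measure gives
$$D(\tau,\bar G)+\frac c\rho\,\mathrm{PFA}(\tau)=\frac c\rho+\mathsf E_\infty\sum_{n=0}^{\tau-1}(1-\rho)^n(S_n-c).\tag{4}$$
Define the cost of continuing by
$$\Gamma_i(s,c)=\inf_{\sigma\ge1}\mathsf E_\infty\Big[\sum_{k=0}^{\sigma-1}(1-\rho)^k(S_{i+k}-c)\ \Big|\ S_i=s\Big].$$
This function is concave in $s$, with slope at least $1$. Its slope in $c$ lies in $[-1/\rho,-1]$, and $s-c/\rho\le\Gamma_i\le s-c$. It therefore has a unique zero $A_i(c)$, with the stated bounds and regularity.

Write $\Gamma_n$ for $\Gamma_n(S_n,c)$. The Bellman equation is
$$\Gamma_n=S_n-c-(1-\rho)\,\mathsf E_\infty[\Gamma_{n+1}^-\mid S_n],$$
and the negative part $\Gamma_n^-$ is bounded. Telescoping shows that the expectation in (4) equals
$$\Gamma_0+\mathsf E_\infty\Big[\sum_{1\le n<\tau}(1-\rho)^n\Gamma_n^++(1-\rho)^\tau\Gamma_\tau^-\Big].$$
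Hence $\tau$ minimizes (4) exactly when $\tau_c^-\le\tau\le\tau_c^+$ almost surely.

The rule $\tau_{c'}^-$ converges to $\tau_c^-$ as $c'\uparrow c$, and to $\tau_c^+$ as $c'\downarrow c$. Its false alarm probability is positive, and decreases from $1-\rho$ to $0$ as $c'$ runs over $(0,\infty)$. This proves part 1.

An optimal rule at the level in part 2 must minimize (4) and have exactly that false alarm probability. It lies between $\tau_c^-$ and $\tau_c^+$, and $(1-\rho)^\tau$ is strictly decreasing in $\tau$. This proves part 2 under $\mathsf P_\infty$. Equivalence of the finite-dimensional laws gives it under every $G$.

If $L_i\ge1-\rho$ for all $i$, then $S_n$ never decreases. Thus $\Gamma_i(c,c)=0$ and $A_i(c)=c$. This is the monotone case of optimal stopping [2]. ∎

### 2.3. Sensitivity of the Delay to the Post-Change Law

Suppose that $|\log L_i|\le B$ for all $i$. The delay of a threshold rule depends on $G$ only through $p=(p_1,\dots,p_T)$, where $p_i$ is the law of $y_i(X)$ under $g_i$. We write $D(\tau,p)$ for this delay. The set $\mathcal K$ of all such $p$ is called the *reduced class*, and $\bar p$ denotes the image of $\bar G$.

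Define the drift
$$\mu(p)=\frac1T\sum_i\int y\,p_i(dy),$$
so that $\mu(\bar p)=I(\bar G)+d$. A *direction* at $p$ is a tuple of signed measures $h_i=u_ip_i$, where $u_i$ is bounded and has mean zero. Put $\|h\|_p=\max_i(\int u_i^2\,dp_i)^{1/2}$.

**Lemma 2.4.** *Consider a rule with periodic thresholds in $[c,c/\rho]$, where $c\ge1$, and either convention for ties. Start it in any slot from a state $s\le c/\rho$, with all further observations following $p$. Let $N\ge1$ be the number of observations taken, and let $J(p)=\mathsf EN$. If $\mu(p)\ge d$, then*
$$\Big|\mu(p)J-\log\frac c{s+\rho}\Big|\le C,\qquad \Big|\partial_hJ+\frac{\mu(h)}{\mu(p)}J\Big|\le C\|h\|_p\sqrt J,\tag{5}$$
*where $C$ depends only on $B$, $T$, and $\rho$.*

*Proof.* Let $Y_n$ be the sum of the first $n$ increments $y$, and let $V_n=Y_n-\mathsf EY_n$. Let $M_n$ be the corresponding sum of the scores $u$. The statistic at stopping is
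$$e^{Y_N}\Big(s+\rho+\rho\sum_{k=1}^{N-1}e^{-Y_k}\Big),$$
and its logarithm is $\log c+O(1)$.

By Hoeffding's inequality, $Z=\sup_{k\ge0}(kd/2-Y_k)$ has a uniformly exponential tail. Also, $\sum_ke^{-Y_k}\le Ce^Z$ and $N\le C(1+\log c+Z)$. Periodicity gives $\mathsf EY_n=n\mu(p)+O(1)$. Therefore
$$\mu(p)N=\log\frac c{s+\rho}-V_N+\zeta,\qquad \mathsf E\zeta^2\le C.$$
Taking expectations proves the first bound.

The tail bound on $N$ also holds, with other constants, for $p+\epsilon h$ with small $|\epsilon|$. We may thus differentiate under the expectation to get $\partial_hJ=\mathsf E[NM_N]$. Wald's identities give
$$\mathsf EM_N=0,\qquad \mathsf EM_N^2\le\|h\|_p^2J,\qquad \mathsf E[V_NM_N]=\mu(h)J+O(\|h\|_p).$$
Multiply the formula for $\mu(p)N$ by $M_N$ and take expectations. The Cauchy–Schwarz inequality applied to $\mathsf E[\zeta M_N]$ gives the second bound. ∎

## 3. Least Favorable Laws for a Given Pre-Change Law

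### 3.1. A Sufficient Condition

**Theorem 3.1.** *Let $\bar G\in\mathcal G$ have bounded log-likelihood ratios. Suppose that, for some $\kappa>0$,*
$$\mu(p)-\mu(\bar p)\ge\kappa\,\|p-\bar p\|_{\bar p}\qquad\text{for all }p\in\mathcal K.\tag{6}$$
*Then $\bar G$ is eventually least favorable.*

*Proof.* Take $\tau=\tau_c^\pm$ and $p\in\mathcal K$. Put $h=p-\bar p$ and $p^s=\bar p+sh$, and define
$$H(s)=D(\tau,p^s)+\mathsf P(\tau\ge\nu).$$
The last term does not depend on $s$. The quantity $H(s)$ is the expectation, on $\{\tau\ge\nu\}$, of $J(p^s)$ started from $S_{\nu-1}$.

We have $\|h\|_{p^s}\le\|h\|_{\bar p}/\sqrt{1-s}$. By (5), (6), and Jensen's inequality,
$$\frac{d}{ds}\sqrt{H(s)}\le\|h\|_{\bar p}\Big(-\frac{\kappa\sqrt{H(s)}}{2(B+d)}+\frac C{\sqrt{1-s}}\Big),\qquad0<s<1.$$
The event $\nu=1$ alone gives $H(s)\ge\rho(\log c-C)/(B+d)$. For large $c$, uniformly in $p$, integration therefore gives $H(1)\le H(0)$. Lemma 2.3 completes the proof. ∎

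With $\kappa=0$, condition (6) is the weak stochastic boundedness of [8]. When the $L_i$ take finitely many values, summation by parts shows that stochastic boundedness implies (6). Section 6.1 shows that the converse fails.

### 3.2. A Necessary Condition

Assume now that each $L_i$ takes finitely many values, each with positive probability. Then $\mathcal K$ is a compact convex set of positive vectors. Gradients are regarded as linear functionals on the space of directions.

**Definition 3.2.** A point $\bar p\in\mathcal K$ is a *corner* if the cone of linear functionals that are maximized over $\mathcal K$ at $\bar p$ has nonempty interior.

A *word* $w=(w_1,\dots,w_n)$ is a possible sequence of increments $y_1(X_1),\dots,y_n(X_n)$. It gives the statistic
$$S(w)=\rho\sum_{k=1}^ne^{w_k+\dots+w_n}.$$
The design is *nonresonant* if distinct words give distinct values of $S$.

Lemma 4.2 below shows that resonance is exceptional. Let $\tau^-[a]$ and $\tau^+[a]$ be the two rules with the single threshold $a$. For a word $w$, write
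$$Y(w)=\sum_jw_j,\qquad \bar p(w)=\prod_j\bar p_j(w_j),\qquad U_w(h)=\sum_j\frac{h_j(w_j)}{\bar p_j(w_j)}.$$

**Lemma 3.3.** *Suppose the design is nonresonant. Let $v$ be a word whose length is a multiple of $T$, with $Y(v)>0$. Let $w^r$ consist of $r$ copies of $v$, followed by a fixed, sufficiently long run of largest increments. Put $a_r=S(w^r)$. Then $\log a_r=rY(v)+O(1)$, and, as $r\to\infty$,*
$$\nabla D(\tau^+[a_r],\bar p)-\nabla D(\tau^-[a_r],\bar p)=\Delta_r\big(rU_v+O(1)\big),\qquad \Delta_r\ge\rho\,\bar p(w^r).\tag{7}$$

*Proof.* Write $w=w^r$ and $a=a_r$. Let $n$ be the length of $w$, and let $Y_k$ be its partial sums. The largest increment in each slot is at least $d$. A fixed final run therefore makes $Y_n$ the largest partial sum. Also, $Y_k\ge\epsilon k-C$, with constants independent of $r$.

The statistic after $j$ steps is $\rho e^{Y_j}\sum_{k<j}e^{-Y_k}$. This gives the estimate of $\log a$, and shows that the statistic stays below $a$ before time $n$. By nonresonance, the two rules differ exactly when the observations begin with $w$.

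Let $Q(w)=\mathsf P(w,\ \nu>n)$. Under the post-change law $p$, we have $\mathsf P(w,\ \nu\le n)=Q(w)S_p(w)$, where
$$S_p(w)=\rho\sum_{k=1}^n\prod_{j=k}^n e^{w_j}\frac{p_j(w_j)}{\bar p_j(w_j)}.\tag{8}$$
Consequently,
$$D(\tau^+[a],p)-D(\tau^-[a],p)=Q(w)\big[S_p(w)J(p)+K(p)\big].$$
Here $J$ is the remaining post-change time from state $a$, and $K$ is the delay of $\tau^+[a]$ conditional on $w$ and $\nu>n$.

By (5), at $p=\bar p$ we have $\nabla J=O(1)$ and $\nabla K=O(\log a)$. The gradient of the difference is therefore
$$Q(w)\,aJ\,\big(\nabla\log S_p(w)+O(1)\big).$$
The prefactor is at least $\mathsf P(w,\ \nu=1)=\rho\bar p(w)$.

Finally, $\partial_h\log S_p(w)$ is an average over $k$ of $\sum_{j\ge k}h_j(w_j)/\bar p_j(w_j)$, with weights proportional to $e^{-Y_{k-1}}$. These weights decay geometrically. The average is thus $rU_v(h)+O(\|h\|_{\bar p})$. ∎

**Theorem 3.4.** *Let the design $\bar G\in\mathcal G$ be nonresonant. Suppose that $T=1$, or that $L_i\ge1-\rho$ for all $i$. If $\bar G$ is eventually least favorable, then $\bar p$ is a corner of $\mathcal K$.*

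*Proof.* By Lemma 2.3, for every large $a$, each rule $\tau^\pm[a]$ is uniquely optimal for $\bar G$ at its own level. Hence $\bar p$ maximizes $D(\tau^\pm[a],\cdot)$ over $\mathcal K$. Since $\mathcal K$ is convex, both gradients belong to the cone in Definition 3.2.

Suppose that this convex cone has empty interior. Then some direction $h\ne0$ is annihilated by all these gradients. By (7), $U_v(h)=0$ for every word $v$ allowed in Lemma 3.3.

Take $v$ to be a long run of largest increments. Replacing any one entry by another value for the same slot keeps $Y(v)$ positive. Comparing the two words shows that $h_i/\bar p_i$ is constant in each slot. Its mean is zero, so $h=0$, a contradiction. ∎

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, suppose that $\mathcal K$ is a polytope. Suppose also that $\bar p$ lies in the relative interior of the face on which $\mu$ is smallest. Then $\bar G$ is eventually least favorable if and only if this face is a single point.*

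*Proof.* If the face is a point, then (6) holds at the finitely many vertices, and hence on $\mathcal K$. Otherwise, $\bar p$ is not a corner. ∎

## 4. Characterization of the Uncertainty Classes

### 4.1. Pre-Change Laws with a Prescribed Likelihood Ratio

Let $z=(z_1,\dots,z_T)$ be simple functions, not all constant. Let $\bar G$ be any minimizer of $\sum_i\int z_ig_i$ over $\mathcal G$. For $t>0$, define the law $F^t$ by
$$f_i^t=\frac{\bar g_ie^{-tz_i}}{C_i(t)},\qquad C_i(t)=\int\bar g_ie^{-tz_i}.\tag{9}$$
Then $L_i=C_i(t)e^{tz_i}$. Tilting strictly lowers the sum of the means of the $z_i$, so $F^t\notin\mathcal G$.

**Lemma 4.1.** *For the pre-change law $F^t$, no law other than $\bar G$ can be eventually least favorable.*

*Proof.* For $G\in\mathcal G$ with $G\neq\bar G$,
$$I(G)-I(\bar G)=\frac1T\sum_i\Big[\mathrm{KL}(g_i\|\bar g_i)+t\int z_i(g_i-\bar g_i)\Big]>0.$$
If $G$ is least favorable at level $\alpha$, its optimal delay is at least the optimal delay for $\bar G$. For small $\alpha$, this contradicts (3). If $I(G)=\infty$, apply (3) to a finite quantization whose information number exceeds $I(\bar G)$. ∎

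**Lemma 4.2.** *The design $\bar G$ is nonresonant for $F^t$ for all but countably many $t>0$.*

*Proof.* Normalize $\min z_i=0$, and label words by their $z$-values. For a word of length $n$, let $\sigma_k$ be the sum of these values from position $k$ onward. Its statistic is the real analytic function
$$t\longmapsto\rho\sum_{k=1}^n\Big(\prod_{j=k}^ne^dC_j(t)\Big)e^{t\sigma_k}.$$
Words of different lengths give different values at $t=0$.

For two distinct words of equal length, let $k$ be the first index with $\sigma_k\ne\sigma_k'$. The earlier terms cancel. Each $C_j(t)$ has a positive limit as $t\to\infty$, and the sequences $\sigma$ and $\sigma'$ are nonincreasing. The remaining sums therefore have the different exponential growth rates $\sigma_k$ and $\sigma_k'$.

Thus distinct words give distinct analytic functions, which agree at only countably many $t$. There are countably many pairs of words. ∎

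### 4.2. From Corners to Capacities

Fix a finite partition of the sample space into cells of positive measure. Let $\mathcal K$ be the set of cell probabilities of the laws in $\mathcal G$. Call $z$ *generic* if each $z_i$ is constant on cells and takes different values on different cells. For generic $z$, this set $\mathcal K$ is the reduced class associated with (9).

Let $\mathcal M\subset\mathcal K$ be the set of all minimizers of generic $z$. The next lemma is a version of the classical connection between greedy optimization and submodularity [3].

**Lemma 4.3.** *Suppose that every finite partition has a finite refinement for which $\mathcal M$ is totally disconnected. Then $\mathcal G$ is a product of capacity classes.*

*Proof.* Take such a partition. The minimizers of a generic $z$ form a convex subset of $\mathcal M$, so the minimizer is unique. By compactness, it depends continuously on $z$.

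Fix an ordering of the cells in each slot. The generic $z$ that increase along these orderings form a convex set. Their minimizers form a connected subset of $\mathcal M$, and so are all equal to one point $p^*$. By continuity, $p^*$ also minimizes every $z$ that is nondecreasing along the orderings.

Put $v_i(A)=\max_{G\in\mathcal G}\int_Ag_i$. Take $z_i=-\mathbf 1_A$ and $z_j=0$ for $j\ne i$. It follows that $p_i^*(A)=v_i(A)$ for every initial segment $A$ of the $i$th ordering.

Given $A$ and $B$, choose the partition so that both are unions of cells. Order the cells so that $A\cap B$ and $A\cup B$ are initial segments. Then
$$v_i(A\cap B)+v_i(A\cup B)=p_i^*(A)+p_i^*(B)\le v_i(A)+v_i(B),$$
which is (2).

Now let $R_i\le v_i$ be probability measures. They are absolutely continuous with respect to $m$. For any simple $z$, choose a partition and orderings along which $z$ is nondecreasing. Summation by parts gives
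$$\sum_i\int z_i\,dR_i\ \ge\ \sum_i\int z_i\,dp_i^*=\min_{G\in\mathcal G}\sum_i\int z_ig_i.$$
Uniform approximation extends this inequality to bounded $z$. Since $\mathcal G$ is closed and convex, the Hahn–Banach theorem gives $(R_1,\dots,R_T)\in\mathcal G$. ∎

### 4.3. The Characterization Theorem

We now state our main result.

**Theorem 4.4.** *Let $\mathcal G$ be convex and weakly compact. The following statements are equivalent.*

- **(a)** *$\mathcal G=\mathcal P_1\times\dots\times\mathcal P_T$, where each $\mathcal P_i$ is a capacity class.*
- **(b)** *For every $F$, the class $\mathcal G$ is stochastically bounded by one of its members.*
- **(c)** *For every $F$, one member of $\mathcal G$ is least favorable for all $\rho\in(0,1)$ and all $\alpha\in(0,1)$.*
- **(d)** *There is a $\rho\in(0,1)$ such that, for every $F\notin\mathcal G$, some member of $\mathcal G$ is eventually least favorable.*

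*When $T=1$, it suffices in (d) to consider those $f$ for which $\min_{g\in\mathcal G}\mathrm{KL}(g\|f)$ lies in any prescribed nonempty open subinterval of $(0,\infty)$.*

The new implication is (d) ⇒ (a). The implication (a) ⇒ (b) is due to Huber and Strassen [5], and (b) ⇒ (c) is essentially the theorem of [14] and [10]. We include short proofs under our assumptions.

*Proof.* **(d) ⇒ (a).** Fix a partition with at least two cells, a generic $z$, and a minimizer $\bar p\in\mathcal K$. Let $\bar G\in\mathcal G$ have cell probabilities $\bar p$.

By Lemma 4.2, we can choose a nonresonant $t$ so small that $L_i\ge1-\rho$ in every slot. By (d) and Lemma 4.1, $\bar G$ is eventually least favorable for $F^t$. Theorem 3.4 shows that $\bar p$ is a corner.

The cones of distinct corners have disjoint interiors, so there are only countably many corners. Hence $\mathcal M$ is countable, and Lemma 4.3 gives (a).

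When $T=1$, the parameter $t$ need not be small. The minimum divergence from $f^t$ is $\mathrm{KL}(\bar g\|f^t)$, which varies continuously from $0$ to $\infty$. This proves the final assertion.

**(a) ⇒ (b).** Fix a slot and omit its index. Put $\Phi(x)=x-\log(1+x)$. The functional $g\mapsto\int\Phi(g/f)f$ is convex and continuous on $L^1$, so it has a minimizer $\bar g\in\mathcal P$. The first-order condition says that $\bar g$ maximizes $\int\psi g$ over $\mathcal P$, where $\psi=1/(1+\bar g/f)$.

For a capacity satisfying (2), the maximum of $\int\psi\,dR$ over finitely additive probabilities $R\le v$ equals $\int_0^1v(\psi>s)\,ds$ [11]. Here every such $R$ is countably additive, because weak compactness makes $\mathcal P$ uniformly integrable. Thus every such $R$ belongs to $\mathcal P$. It follows that, for almost every $s$,
$$\int_{\{\psi>s\}}\bar g=v(\psi>s)\ge\int_{\{\psi>s\}}g\qquad\text{for all }g\in\mathcal P.$$
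Right continuity extends the inequality between the outer terms to every $s$. This is stochastic boundedness.

**(b) ⇒ (c).** The statistic $S_n$ is increasing in each likelihood ratio. Use the same pre-change observations under $G$ and $\bar G$, and couple the post-change likelihood ratios by their quantiles. Each rule $\tau_c^\pm$ then stops no later under $G$ than under $\bar G$. Lemma 2.3 gives (c) for $\alpha<1-\rho$. For the remaining levels, take $\tau=1$.

**(c) ⇒ (d).** This is immediate. ∎

## 5. Further Converses for I.I.D. Data

Throughout this section, $T=1$.

### 5.1. Minimax Optimality without a Saddle Point

A Shiryaev rule might solve (1) even though its design law is not the worst case, or does not belong to the class. The next theorem shows that allowing this produces no additional classes.

**Theorem 5.1.** *Let the alphabet be finite, and suppose that $g(x)<1-\rho$ for all $g\in\mathcal G$ and all letters $x$. Then $\mathcal G$ is a capacity class if and only if the following holds. For every $f\notin\mathcal G$, there is a density $q$ whose rules $\tau^\pm[a]$ solve (1), at their own false alarm levels, for all large $a$.*

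*Proof.* Capacity classes have this property by Theorem 4.4 and Lemma 2.3. We prove the converse.

Let $k\ge2$ be the alphabet size. Identify $\mathcal G$ with $\mathcal K$, and put
$$\gamma=\min_{p\in\mathcal K,\,x}p(x),\qquad\beta=\frac1{50k}.$$
Fix a generic $z$ and a minimizer $\bar p$. Let $0$ denote the letter at which $z$ is smallest, and normalize $z(0)=0$.

As $t\to\infty$ in (9), $y(0)$ decreases to $\log\bar p(0)+d<0$, and all other increments tend to infinity. Fix a nonresonant $t$ so large that $y(0)$ is negative, all other increments are positive, and
$$\bar y:=\max y\ge\frac4\beta\log\frac1\gamma.\tag{10}$$
Constants below may depend on these choices.

**Step 1: The design law is $\bar p$.** For any design law, $\mathrm{PFA}(\tau^\pm[a])$ is the expectation of $1/(1+S_\tau)$ under that design. It is therefore of exact order $1/a$. By (5) and Lemma 2.3, the value of (1) is at most $|\log\alpha|/\mu(\bar p)+O(1)$.

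Under the post-change law $\bar p$, the statistic designed for $q$ satisfies
$$\frac1n\log S_n\longrightarrow\big(\mu(\bar p)-\mathrm{KL}(\bar p\|q)\big)^+\qquad\text{almost surely}.$$
If $q\ne\bar p$, Fatou's lemma shows that its delay exceeds the preceding bound for small $\alpha$. Thus $q=\bar p$.

**Step 2: Some worst-case law is close to $\bar p$.** Let $\tau=\tau^\pm[a]$ and $\delta=a^{-1/3}$. We show that, for large $a$, some maximizer of $D(\tau,\cdot)$ lies within distance $\delta$ of $\bar p$.

For $x\neq0$, let $\lambda_x$ be the distribution on $\{0,x\}$ under which $y$ has mean zero. Let $\lambda_*$ be the distribution that gives equal mass to all nonzero letters and under which $y$ has mean zero. It is a convex combination of the $\lambda_x$ with positive weights. Put
$$\phi_x(p)=\int\log(p/\bar p)\,d\lambda_x,\qquad \phi_*(p)=\int\log(p/\bar p)\,d\lambda_* .$$

If all $\phi_x(p)$ vanish, then $\log(p/\bar p)=sy$ for some $s$, and $|s|<1$ by (10). The convex function $s\mapsto\sum\bar pe^{sy}$ equals $e^{-d}<1$ at $s=-1$. Its only point in $(-1,1)$ with value $1$ is therefore $s=0$. Hence $p=\bar p$.

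The derivative of $(\phi_x)_x$ at $\bar p$ is also injective. Indeed, a direction $h=sy\bar p$ has total mass $s\mu(\bar p)$, which forces $s=0$. By compactness, $\max_x|\phi_x(p)|$ is at least a positive multiple of $|p-\bar p|$. Consequently, there is an $\epsilon>0$ such that $|p-\bar p|\ge\delta$ implies
$$\max_x\phi_x(p)\ge\epsilon\delta\qquad\text{or}\qquad\phi_*(p)\le-\epsilon\delta.\tag{11}$$

We next construct words that remain just below the threshold. Put $a_0=ae^{-\bar y}/4$ and $n=\lfloor\sqrt a\rfloor$. Let $w^0$ repeat the letter with increment $\bar y$ until $S>a_0$.

Given a list of nonzero letters, extend $w^0$ as follows. If $S>a_0$, append $0$. Otherwise, append the next letter of the list, cyclically. For large $a$, the statistic stays in $[a_0e^{y(0)},a)$. The increments of $\log S$ are $y+O(1/a)$, so $y$ sums to $O(1)$ over every stretch of at most $2n$ steps. The letter counts in a stretch of length $j\le 2n$ are therefore $j\lambda_x+O(1)$ for the list $\{x\}$, and $j\lambda_*+O(1)$ for the list of all nonzero letters.

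Let $w^x$ extend $w^0$ for $2n$ steps with the list $\{x\}$. Let $w^*$ extend it for $n$ steps with the full list, and then append the letter with increment $\bar y$ until $\tau$ stops. This last part takes $O(1)$ steps.

Consider the first case of (11), and put $\phi=\max_x\phi_x(p)\ge\phi_*(p)$. Formula (8) gives
$$\max_x\log S_p(w^x)\ge2n\phi-O(\log a),\qquad \log S_p(w^*)\le n\phi+O(\log a),$$
and $n\phi$ is at least a constant multiple of $a^{1/6}$. In the second case, summing a geometric series in (8) gives $S_p(w^*)=O(a^{1/3})$. By (10), $S_p(w^0)$ is at least a constant multiple of $a^{1/2}$. In both cases, for large $a$ and uniformly over $|p-\bar p|\ge\delta$,
$$S_p(w^*)<\frac\rho k\sum_xS_p(w^x),\tag{12}$$
where the sum includes $x=0$.

Now perturb $\tau$, using the notation $Q$ from Lemma 3.3 and a small $\eta>0$:

- With probability $\eta/Q(w^*)$, use the modification that takes exactly one more observation after $w^*$.
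- For each $x$, with probability $\eta\rho/(kQ(w^x))$, use the modification that stops at $w^x$.
- Otherwise, use $\tau$.

The first modification lowers the false alarm probability by $\eta\rho$. The others together raise it by at most $\eta\rho$. The delay changes by $\eta$ times a continuous function of $p$, which is at most
$$S_p(w^*)-\frac\rho k\sum_xS_p(w^x).$$
If all maximizers of $D(\tau,\cdot)$ satisfied $|p-\bar p|\ge\delta$, then (12) and compactness would give a strictly smaller worst-case delay for small $\eta$. This contradicts minimax optimality.

**Step 3: The gradients are nearly maximized at $\bar p$.** By (5) and Step 2,
$$\max_{p\in\mathcal K}D(\tau,p)\le D(\tau,\bar p)+O(\delta\log a).$$
Differentiating twice under the expectation bounds the second derivatives of $J$ by $C\,\mathsf EN^3=O(\log^3a)$. The same bound holds for $D$. Taylor's formula at the point $\bar p+\sqrt\delta\,(p-\bar p)$ now gives, for large $a$,
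$$\langle\nabla D(\tau^\pm[a],\bar p),\,p-\bar p\rangle\le C\sqrt\delta\log^3a\le a^{-1/7}\qquad\text{for all }p\in\mathcal K.\tag{13}$$

For each letter $x$, apply Lemma 3.3 to the word $v_x=(y(x),\bar y)$. The functionals $U_{v_x}$ span the dual of the space of directions. By (10), $Y(v_x)\ge\bar y/2$, and $\Delta_r$ is at least a constant multiple of $a_r^{-\beta}$.

For each large $A$ and each $x$, choose $r$ with $a_r\in[A,CA]$. This gives $2k$ gradients, each of norm $O(\log A)$. Their convex hull contains the Minkowski average of the $k$ segments described by (7). By (13), it follows that, for all large $A$:

> (∗) There is a ball of radius $A^{-2\beta}$, with center of norm at most $A^\beta$, all of whose points $\psi$ satisfy $\max_{p\in\mathcal K}\langle\psi,p-\bar p\rangle\le A^{-1/7}$.

**Step 4: The set $\mathcal M$ is totally disconnected.** Let $E_j$ be the set of points of $\mathcal K$ satisfying (∗) for all $A\ge j$. We have shown that $\mathcal M\subset\bigcup_jE_j$.

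Suppose that $p,p'\in E_j$ have centers within $A^{-2\beta}/2$ of each other. Then $|\langle\psi,p-p'\rangle|\le A^{-1/7}$ on a ball of radius $A^{-2\beta}/2$. Hence $|p-p'|\le2A^{2\beta-1/7}$.

Thus $E_j$ is covered by $O(A^{3\beta k})$ sets of this diameter. Since $3\beta k+2\beta<1/7$, the sum of the diameters tends to zero. The set $\mathcal M$ therefore has one-dimensional Hausdorff measure zero, and so is totally disconnected. Lemma 4.3 completes the proof. ∎

### 5.2. The CUSUM Algorithm

We return to a general sample space. In this subsection, put $y=\log(\bar g/f)$ and define
$$W_0=0,\qquad W_n=W_{n-1}^++y(X_n),\qquad\sigma_b=\inf\{n:W_n\ge b\}.$$
Lorden's worst-case delay of $\sigma_b$ under $g$ is $\mathsf E_g\sigma_b$, where all observations have density $g$. The CUSUM algorithm is exactly optimal for a known post-change law [9]. Its robustness in [14] rests on the inequality
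$$\mathsf E_g\sigma_b\le\mathsf E_{\bar g}\sigma_b\qquad\text{for all }g\in\mathcal G.\tag{14}$$

**Theorem 5.2.** *The class $\mathcal G$ is a capacity class if and only if, for every $f\notin\mathcal G$, some $\bar g\in\mathcal G$ satisfies (14) for all large $b$.*

*Proof.* For a capacity class, (14) follows from Theorem 4.4(b) by quantile coupling.

Conversely, take a generic $z$, a minimizer $\bar g$, and $f=f^t$. The function $t^{-1}\log C(t)$ is strictly increasing. Thus, for all but countably many $t$, words with the same sum of increments have the same length. Fix such a $t$.

Let $\hat g$ be a design law satisfying (14) for all large $b$. Its CUSUM rule has mean time to false alarm at least $e^b$. By Lorden's lower bound [7], its delay under $\bar g$ is at least $(1+o(1))\,b/\mathrm{KL}(\bar g\|f)$. By the elementary renewal theorem, its delay under $\hat g$ is at most $b/\mathrm{KL}(\hat g\|f)+o(b)$. The divergence inequality in Lemma 4.1 therefore forces $\hat g=\bar g$.

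Letting thresholds decrease to $b$ extends (14) to $\sigma_b^+=\inf\{n:W_n>b\}$. Suppose that $\bar p$ is not a corner. Then some $h\ne0$ annihilates the gradients of both delays for all large $b$.

Let $Y_n$ be the unreflected random walk. Let $r_b$ be the probability that it reaches $[b,\infty)$ before returning to $(-\infty,0]$. Let $q_b$ be the probability that it does so and lands exactly at $b$. Decomposition into excursions gives
$$\mathsf E_p\sigma_b^+-\mathsf E_p\sigma_b=\frac{q_b}{r_b}J_b,$$
where $J_b\ge1$ is the expected time to exceed $b$ from $b$.

At $\bar p$, the drift is positive, so $r_b$ is bounded away from zero. The time to exceed $b$ from $b$ has a uniformly exponential tail. The probability of a first return to $(-\infty,0]$ at time $n$ also decays exponentially. Differentiation under the expectation shows that $\partial_hJ_b$ and $\partial_hr_b$ are bounded. Hence
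$$|\partial_hq_b|\le Cq_b\qquad\text{for all }b\ge b_0.$$

Fix $\theta>0$. Multiply this inequality by $e^{\theta b}$ and sum over the values $b\ge b_0$ attained by words of length $n$. With $M_n$ denoting the sum of the scores $h/\bar p$, we obtain
$$\big|\mathsf E_\theta[M_n\mid B_n]\big|\le C,\qquad B_n=\{0<Y_j<Y_n\text{ for }1\le j<n,\ Y_n\ge b_0\}.$$
Here $\mathsf E_\theta$ refers to i.i.d. increments with law proportional to $e^{\theta y}\bar p$.

The event $B_n$ is the intersection of three increasing events in the increments: positivity of the initial sums, positivity of the final sums, and $Y_n\ge b_0$. Each has probability bounded away from zero for large $n$. Increasing events in independent variables are positively correlated, so the same is true of $B_n$. The Cauchy–Schwarz inequality gives
$$\mathsf E_\theta[M_n\mid B_n]=n\,\mathsf E_\theta M_1+O(\sqrt n).$$
Thus $\sum_xh(x)e^{\theta y(x)}=0$ for every $\theta>0$. The values $y(x)$ are distinct, so $h=0$, a contradiction. Every point of $\mathcal M$ is therefore a corner, and Lemma 4.3 applies. ∎

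## 6. Examples

### 6.1. Exact Robustness without Stochastic Boundedness

Let $T=1$, and take the alphabet $\{0,1,2\}$ with $f=(4,2,1)/7$. Let $\mathcal G$ be the segment joining
$$\bar g=(1/3,\,1/3,\,1/3)\qquad\text{and}\qquad g'=(0.1,\,0.6,\,0.3).$$
Then $\log L(x)=x\log2+\log(7/12)$. The mean of $x$ increases from $1$ to $1.2$ along the segment, so (6) holds. By Theorem 3.1, the rule designed for $\bar g$ is exactly minimax for every $\rho$ and all sufficiently small $\alpha$.

However, $g'(2)<\bar g(2)$, so the class is not stochastically bounded by $\bar g$. By Lemma 4.1, it is not stochastically bounded by any other member. The quantifier over $F$ in Theorem 4.4 is therefore essential.

### 6.2. Mean Constraints, Wasserstein Balls, and Divergence Balls

On a finite alphabet, a capacity class is a polytope each of whose edges transfers mass between just two letters [3]. Contamination and total variation neighborhoods have this form [5].

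On $\{0,1,2\}$, consider the class
$$\{g:\ g\ge0.1,\ \ g(1)+2g(2)\ge1\}.$$
It has an edge through the uniform law in the direction $(1,-2,1)$, so it is not a capacity class. More precisely, take $f\propto(1,e^{-t},e^{-2t})$. For every $\rho$ and all but countably many $t>0$, no eventually least favorable law exists.

A small $W_1$ ball around the uniform law also has an edge in the direction $(1,-2,1)$. A small Kullback–Leibler ball on three or more letters is not a polytope. Neither is a capacity class.

For each of these classes and each sufficiently small $\rho$, Theorem 5.1 gives a pre-change law for which no fixed design makes the Shiryaev rules minimax at all large thresholds.

### 6.3. Uncertainty Shared between Slots

Let $T=2$, with Bernoulli post-change parameters satisfying
$$\theta_1,\theta_2\in[0.2,0.8],\qquad\theta_1+\theta_2\ge1.$$
As in the multislot problem of [10], the location of the change within a period is unknown. Each slot separately has a capacity class, but the joint class is not a product.

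Let both pre-change parameters equal $\theta_0<1/2$. The only candidate for an eventually least favorable law is $(1/2,1/2)$, which lies in the interior of an edge. By Theorem 3.4, no such law exists for all but countably many $\theta_0$ sufficiently close to $1/2$.

## 7. Conclusions

We determined the convex, weakly compact classes that have a least favorable i.p.i.d. law for every pre-change law. They are exactly the products of capacity classes, even if the prior is fixed and only small false alarm probabilities are considered. For i.i.d. data, we obtained the same classes for the CUSUM algorithm and, under the assumptions of Theorem 5.1, for minimax optimality without a saddle point.

In these results, the design law does not depend on the false alarm level, as in [10] and [14]. We did not characterize the classes admitting least favorable laws that vary with $\alpha$. It also remains open whether Theorem 3.4 holds for $T>1$ without the bound $L_i\ge1-\rho$, and whether Theorem 5.1 extends to $T>1$.
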